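# The Price of Guidance: Dimension-Free Laws for Policy-Based Imitation Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-based flow models replace many teacher evaluations with one student evaluation that emits a small, network-free policy. This presumes that a teacher trajectory has a short description, and that imitating its velocity preserves the data distribution. We study both premises for arbitrary bounded data, without smoothness assumptions. For classifier-free guidance of strength $\omega>0$, we prove that the worst-case error per coordinate of an $N$-vector policy is $\Theta(\omega^2/\log^2N)$. The upper bound is independent of the dimension. The lower bound holds in dimension polynomial in $N$, and also covers every network-free policy family with $N$ bits per coordinate. Error $\varepsilon$ thus requires policies of size $\exp(\Theta(\omega/\sqrt\varepsilon))$, although $O(1/\varepsilon)$ suffices without guidance. For unguided teachers, we then show that the usual imitation loss can vanish per coordinate for a student with constant output. Re-noising the teacher's queries repairs this. Minimizing the resulting $\ell_2$ loss over $N$-vector policies gives a one-step student whose reverse KL divergence at any fixed noise level, after vanishingly small smoothing, is $O(1/\log N)$ per coordinate.

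## 1 Introduction

Diffusion and flow models generate samples by solving an ODE whose velocity is computed by a large network (Song et al., 2021; Lipman et al., 2023). Distillation reduces the number of network evaluations. In $\pi$-Flow (H. Chen et al., 2025a), one evaluation returns a *policy* that supplies the velocity over a whole time interval. The student is trained by comparing this velocity with the teacher's along the student's own rollout. In experiments, about ten vectors per policy are enough for megapixel images, and the teacher's diversity is largely retained.

Existing theory explains neither observation. H. Chen et al. prove that a Gaussian mixture policy can fit any finite list of states and velocities, but they do not bound how long that list must be. Standard ODE estimates involve the teacher's Lipschitz constant, which can grow linearly with the dimension. Practical teachers also use classifier-free guidance (Ho & Salimans, 2021). Their states then no longer follow the noised data distribution, so the usual probabilistic identities are unavailable.

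We approach the first question through convexity. A guided velocity is the gradient of a difference of two convex functions. We show that this limits how much a trajectory can oscillate across time scales, and we construct data that attain the limit. For the second question, we query the teacher at a slightly re-noised student state. The heat equation then makes the imitation loss affine in the teacher's log-density, which removes the Lipschitz constant from the analysis.

Our contributions are:

- We determine the worst-case policy size for guided teachers, up to a universal constant in the exponent (Theorems 1 and 2).
- We introduce a re-noised imitation loss for unguided teachers. Its square root is Lipschitz uniformly over all data, and its exact gradient needs no teacher Jacobian (Theorem 3).
- We prove that small policies achieve a small loss, and that a small re-noised loss bounds the student's KL divergence (Theorems 4 and 5).

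## 2 Preliminaries

Every data distribution in this paper is supported in the ball of radius $\sqrt d$ in $\mathbb R^d$, as for images in $[-1,1]^d$. Denoisers are exact. The letters $c,C$ denote positive universal constants, and $\|\cdot\|$ is the $L^2$ norm in time.

Let $X\sim\mu$ and $Z\sim\mathcal N(0,I)$ be independent, and let $x_t=(1-t)X+tZ$. We use the variables $\lambda=(1-t)/t$ and $y=x_t/t$, so generation runs from $\lambda=0$ to $\infty$. Let $p_\lambda$ be the law of $\lambda X+Z$. The denoiser is

$$
D(y,\lambda)=\mathbb E[X\mid \lambda X+Z=y]=\nabla_h\psi(\lambda y,\lambda^2),\qquad 
\psi(h,\gamma)=\log\mathbb E\,e^{\langle h,X\rangle-\gamma|X|^2/2}. \tag{1}
$$

It is bounded by $\sqrt d$ and is $\lambda d$-Lipschitz in $y$.

**Teachers.** A guided teacher consists of a conditional distribution $\mu_{\rm c}$ and an unconditional distribution $\mu_{\rm u}$. Its trajectory from the seed $z\sim\mathcal N(0,I)$ solves

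$$
\dot y^*=D^\omega(y^*,\lambda),\qquad y^*(0)=z,\qquad D^\omega=(1+\omega)D_{\rm c}-\omega D_{\rm u}. \tag{2}
$$

The usual guidance scale is $1+\omega$. For $\omega=0$, this is the probability flow ODE of $\mu=\mu_{\rm c}$, and $y^*(\lambda)\sim p_\lambda$.

**Students.** A policy with velocity $(x_t-m)/t$ has rollout $\dot y=m$, where $m$ is its prediction of the clean sample. Its output is $\lim_{\lambda\to\infty}y(\lambda)/\lambda$. All paths are locally Lipschitz on $[0,\infty)$. In an *$N$-piece policy*, $m$ depends only on $\lambda$ and is constant on each of at most $N$ intervals. This is a piecewise constant version of the DX policy of $\pi$-Flow. A *student* is a measurable map from seeds to policies.

**Errors.** The tracking error up to time $T$ and the on-policy imitation loss are

$$
\mathcal E_T(m)=\frac1{Td}\int_0^T|m-\dot y^*|^2\,d\lambda,\qquad 
\mathcal L_0(y)=\int_0^\infty|D^\omega(y(\lambda),\lambda)-\dot y(\lambda)|^2\,d\lambda .
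$$

Since $|d\lambda|=dt/t^2$, $\mathcal L_0$ is twice the imitation loss of $\pi$-Flow with uniform $t$.

## 3 Policy Size for Guided Teachers

In this section, we determine how much a student must output to describe a guided trajectory.

### 3.1 Upper Bound

The following theorem, proved in §A, applies to each individual seed.

**Theorem 1** (Every guided trajectory has a policy of dimension-free size). Fix $\omega\ge0$ and $T>0$. For any dimension, teacher and seed, let $m$ average $\dot y^*$ over $N$ equal subintervals of $[0,T]$. Then

$$
\mathcal E_T(m)\le\frac{C\omega^2+o(1)\,(1+|z|^2/d)}{\log^2N}.
$$

The term $o(1)$ depends only on $N,\omega,T$ and tends to zero as $N\to\infty$.

The rollout of this policy agrees with the teacher at every knot, including $\lambda=T$.

### 3.2 Lower Bound

A different interpolation rule or a state-dependent policy might seem able to do better. To cover these, we use what makes a policy network-free: the rule that turns its parameters into velocities does not depend on the data distribution.

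A *family with $N$ bits per coordinate* is any set of at most $2^{Nd}$ policies fixed before the teacher is chosen. Its members may use arbitrary feedback. For example, pixel-wise GMFlow policies (H. Chen et al., 2025b) with $K$ components at fixed precision have $O(K)$ bits per coordinate. We prove the next theorem in §B.

**Theorem 2** (No network-free family improves the rate). Fix $\omega,T>0$. Let $N\ge N_0(\omega,T)$ and $d\ge N^{100}$. Consider either of these classes:

- all students whose prediction $m$ lies, for each seed, in some $N$-dimensional subspace;
- all students that use a given family with $N$ bits per coordinate.

There is a guided teacher for which every student in the class satisfies

$$
\mathbb E\,\mathcal E_T(m)\ge\frac{c\,\omega^2}{\log^2N}.
$$

One may require $\mu_{\rm c}$ to be a mixture component of $\mu_{\rm u}$.

**The price of guidance.** As $\varepsilon\to0$, the number of vectors needed for expected tracking error $\varepsilon$, in the worst case over dimensions and teachers, is therefore

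$$
\exp\!\big(\Theta(\omega/\sqrt\varepsilon)\big).
$$

The same law holds for bits per coordinate, since rounding a vector to accuracy $\sqrt d/\log^2N$ takes $O(\log\log N)$ bits per coordinate. Without guidance, $O(1/\varepsilon)$ vectors suffice by Eq. (15). Any fixed positive guidance thus changes the worst-case size from polynomial to exponential.

## 4 Re-Noised Imitation Distillation

We now ask what the training loss guarantees. The teacher in this section is unguided, except in Proposition 1(b).

For $s\ge0$, let $R_s$ be the Markov kernel $y\mapsto e^{-s/2}y+\sqrt{1-e^{-s}}\,g$, with fresh $g\sim\mathcal N(0,I)$. It is the forward diffusion from level $\lambda$ to level $e^{-s/2}\lambda$. We compare the student's prediction with the teacher's answer at the re-noised state:

$$
\ell_y(\lambda,s)=\mathbb E_g\Big|D\big(e^{-s/2}y(\lambda)+\sqrt{1-e^{-s}}\,g,\ e^{-s/2}\lambda\big)-\dot y(\lambda)\Big|^2. \tag{3}
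$$

Let $\varphi_\delta(s)=\sqrt{2/\delta}\,\sin(\pi s/\delta)$ on $[0,\delta]$, and zero elsewhere. Define the single-scale and multiscale losses

$$
\mathcal L_\delta(y)=\int_0^\infty\!\!\int_0^\delta\varphi_\delta(s)^2\,\ell_y(\lambda,s)\,ds\,d\lambda,\qquad
\mathcal M_N(y)=\frac1{\log N}\int_{1/N}^1\mathcal L_\delta(y)\,\frac{d\delta}{\delta^2}.
$$

A Monte Carlo sample of either loss uses one teacher evaluation. The extra noise is used only in training.

**Robustness.** A small change in the state can change $D$ drastically. The re-noised loss is nevertheless stable (§C).

**Theorem 3** (The re-noised loss is stable for all data). For all paths $y,b$ and all $\delta>0$,

$$
\sqrt{\mathcal L_\delta(y+b)}\le\sqrt{\mathcal L_\delta(y)}+\|\dot b\|+\frac{5\pi}{\delta}\,\|b/\lambda\|.
$$

If $\mathcal L_\delta(y)<\infty$ and $b$ has compact support in $(0,\infty)$, the derivative of $\mathcal L_\delta$ at $y$ in direction $b$ is

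$$
2\int\langle\dot y,\dot b\rangle\,d\lambda+2\iint\frac{(\varphi_\delta^2)'(s)}{\lambda}\,\langle\bar D,b\rangle\,ds\,d\lambda,
$$

where $\bar D(\lambda,s)$ is the mean over $g$ of the teacher's answer in Eq. (3).

This derivative includes the effect of the policy on the visited states, yet it does not differentiate the teacher.

**Expressiveness.** Stability lets us control the loss at the student's own states (§D).

**Theorem 4** (Small policies achieve a small on-policy loss). Let $N\ge2$.

(a) There is an $N$-piece student whose output equals the teacher's for almost every seed, and which satisfies $\mathbb E\mathcal L_\delta\le C\delta d$ for all $\delta\in[1/N,1]$. In particular, $\mathbb E\mathcal M_N\le Cd$.

(b) There is an $N$-piece student with output law exactly $\mu$ and $\mathbb E\mathcal L_0\le Cd/N$.

**Quality and diversity.** Conversely, the multiscale loss controls the distribution of any student (§E).

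**Theorem 5** (The re-noised loss bounds the reverse KL divergence). Let $N\ge64$, $r=N^{-1/3}$ and $T>0$. For any student, the law $q_T$ of $y(T)$ satisfies

$$
\mathrm{KL}(R_rq_T\,\|\,R_rp_T)\le\frac{18\,T}{\log N}\,\mathbb E\mathcal M_N .
$$

By Theorem 4(a), every student whose expected loss is within $d$ of the infimum over $N$-piece students therefore has divergence at most $CTd/\log N$.

Any set containing half of such a student's re-noised states has teacher probability at least $\frac14\exp(-2CTd/\log N)$. For large $N$, this excludes both collapse onto a set of probability $e^{-\varepsilon d}$ and drift into such a set. It does not exclude losing a constant fraction of the modes.

**Necessity of the hypotheses.** Theorem 5 needs re-noising, and Theorem 4(b) needs an unguided teacher (§F).

**Proposition 1** (Two failures of the original loss). Fix $T,\omega>0$ and $N$, and let $d$ be sufficiently large.

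(a) For some unguided teacher, a two-piece student with constant output has $\mathbb E\mathcal L_0\le4\sqrt d$, while $\mathrm{KL}(R_rq_T\|R_rp_T)\ge T^2d/20$ for every $r\le1$.

(b) For some guided teacher, every $N$-piece policy from a seed with $|z_1|\le d^{1/4}$ has $\mathcal L_0\ge\omega^2Td/4$.

## 5 Related Work

Policy-based distillation was introduced by H. Chen et al. (2025a), building on DAgger (Ross et al., 2011). Park et al. (2026) use policies that depend only on time and study the unreliability of learned teachers at student states. D. Chen et al. (2025) observe that sampling trajectories are nearly low-dimensional and analyze Gaussian and empirical data. Gatmiry et al. (2026) approximate unguided trajectories by polynomials, with complexity governed by an effective support radius, which is of order $\sqrt d$ in our normalization. We know of no earlier dimension-free bound or matching lower bound for guided trajectories.

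Error bounds for trajectory distillation typically contain the exponential of a Lipschitz constant (Boffi et al., 2025; Gao et al., 2026). Zhou (2026) shows that small velocity estimation errors do not guarantee Wasserstein convergence. For stochastic samplers, Girsanov's theorem avoids such factors (S. Chen et al., 2023; Benton et al., 2024; Albergo et al., 2025), and Li et al. (2026) use transition KL divergences for on-policy distillation. Those samplers call a network after each noise injection. We use the same change of measure and the same martingale identity for denoisers, but our student is deterministic and is evaluated once.

Several other ingredients have precedents. Bressan et al. (1989) derive compactness of velocities from a convex potential. Our hard trajectory is a multiscale helix in the spirit of Assouad (1983). The integration by parts in §C resembles Moser's (1964) logarithmic estimate, and the averaging over scales in §E resembles that of Crippa & De Lellis (2008). Noise injection is established in imitation learning (Laskey et al., 2017), and Jacobian-free gradients from noised teacher queries appear in score distillation (Poole et al., 2023). Distribution matching (Yin et al., 2024) minimizes a divergence like that in Theorem 5 using an auxiliary score network.

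## 6 Conclusion

We showed that guided trajectories admit policies of dimension-free size, and that the worst-case size is $\exp(\Theta(\omega/\sqrt\varepsilon))$. For unguided teachers, we gave an $\ell_2$ imitation loss that small policies can make small and that bounds the KL divergence per coordinate.

These results concern exact denoisers and the size of the policy. They do not bound the size of the network that emits it or prove that training finds it. The lower bound is a worst-case statement, and natural images may be much easier. We do not know whether the logarithmic rate in Theorem 5 is optimal, or whether a comparable loss exists for guided teachers.

## A Proof of Theorem 1

We derive two one-sided inequalities from convexity, combine them in Fourier space, and iterate over scales. Auxiliary symbols are local to each appendix.

Put $\Gamma=d+|z|^2$ and $a=\log^{-3}N$, with $N$ large enough that $a<\min(1,T/2)$. On $[a,T]$, let $V$, $G_{\rm c}$ and $G_{\rm u}$ be $\dot y^*$, $D_{\rm c}(y^*,\lambda)$ and $D_{\rm u}(y^*,\lambda)$. Extend them by zero to $\mathbb R$. Let $S_h^+$ and $S_h^-$ average a function over $[\lambda,\lambda+h]$ and $[\lambda-h,\lambda]$. Write $(\cdot,\cdot)$ for the inner product of $L^2(\mathbb R;\mathbb R^d)$.

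### A.1 One-Sided Inequalities

**Lemma 1.** There is $B\le C_{\omega,T}\,\Gamma a^{-3}$ such that, for $G\in\{G_{\rm c},G_{\rm u}\}$ and $0<h<T/2$,

$$
(G,S_h^+V-V)\le Bh,\qquad (G,V-S_h^-V)\le Bh .
$$

*Proof.* For the distribution $\mu$ belonging to $G$, set $\phi(y,\lambda)=\psi(\lambda y,\lambda^2)/\lambda$. Then $\nabla_y\phi=D$. By the Gibbs variational principle,

$$
\phi(y,\lambda)=\max_\nu\Big\{\langle y,\mathbb E_\nu X\rangle-\frac\lambda2\mathbb E_\nu|X|^2-\frac1\lambda\mathrm{KL}(\nu\|\mu)\Big\},
$$

and the maximizer is the posterior. Its divergence $K$ is at most the oscillation of the log-likelihood over the support. Since $|y^*|\le|z|+(1+2\omega)T\sqrt d$, we have $K\le C_{\omega,T}\Gamma$ along the trajectory.

Use the maximizer at $(y,\lambda)$ as a competitor at $(y',\lambda')$. For $\lambda,\lambda'\ge a$, this gives

$$
\phi(y',\lambda')\ge\phi(y,\lambda)+\langle D,y'-y\rangle+(\lambda'-\lambda)\,\partial_\lambda\phi-Ka^{-3}(\lambda'-\lambda)^2,
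$$

where $\partial_\lambda\phi=-\frac12\mathbb E_\nu|X|^2+K/\lambda^2$.

Let $f(\lambda)=\phi(y^*(\lambda),\lambda)$. Then $\dot f=\langle G,V\rangle+\partial_\lambda\phi$, and $|\dot f|\le C_{\omega,T}\Gamma a^{-2}$. Taking $\lambda'=\lambda\pm h\in[a,T]$ and $y'=y^*(\lambda')$ yields

$$
\langle G,S_h^+V-V\rangle\le S_h^+\dot f-\dot f+Ka^{-3}h,\qquad
\langle G,V-S_h^-V\rangle\le\dot f-S_h^-\dot f+Ka^{-3}h .
$$

Integrate over $[a,T-h]$ and $[a+h,T]$, respectively. The terms containing $\dot f$ cancel up to $h\sup|\dot f|$. The omitted interval of length $h$ contributes at most $C_\omega dh$. ∎

### A.2 Summing over Scales

Since $V=(1+\omega)G_{\rm c}-\omega G_{\rm u}$, Lemma 1 gives

$$
(V,V-S_h^-V)\le(1+2\omega)Bh+\omega\,(G_{\rm u},S_h^-V-S_h^+V). \tag{4}
$$

With the unitary Fourier transform, define the nondecreasing function

$$
F(h)=\int\min(1,h^2\xi^2)\,|\widehat V(\xi)|^2\,d\xi .
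$$

The left side of Eq. (4) equals $\int\big(1-\frac{\sin h\xi}{h\xi}\big)|\widehat V|^2$, which is at least $F(h)/7$. The multiplier of $S_h^--S_h^+$ has modulus $(2-2\cos h\xi)/|h\xi|$, and

$$
\int_0^H\frac{2-2\cos h\xi}{|h\xi|}\,\frac{dh}h=\int_0^{H|\xi|}\frac{2-2\cos x}{x^2}\,dx\le\pi\min(1,H|\xi|).
$$

Integrate Eq. (4) against $dh/h$. By Cauchy–Schwarz and $\|G_{\rm u}\|^2\le Td$, for $H<T/2$,

$$
\int_0^HF(h)\,\frac{dh}h\le B'H+\kappa\sqrt{F(H)},\qquad B'=7(1+2\omega)B,\quad\kappa=7\pi\omega\sqrt{Td}. \tag{5}
$$

### A.3 Iteration

Put $\Lambda(L)=L^2F(e^{-L})$. For $H=e^{-L}$, the left side of Eq. (5) is at least $LF(e^{-2L})$. Therefore

$$
\Lambda(2L)\le4B'Le^{-L}+4\kappa\sqrt{\Lambda(L)}\le4B'Le^{-L}+8\kappa^2+\tfrac12\Lambda(L).
$$

Let $L_1=\log(N/T)$. Choose an integer $j$ such that $L_0=2^{-j}L_1\in[L_1^{1/4},2L_1^{1/4})$. Iterating $j$ times and using $F\le\|V\|^2$ gives

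$$
\Lambda(L_1)\le16\kappa^2+8B'L_0e^{-L_0}+\frac{L_0^3}{L_1}\|V\|^2=16\kappa^2+o(1)\,\Gamma .
$$

Let $\Pi$ be the orthogonal projection that averages over the grid intervals $I$, which have length $h=T/N$. Then

$$
\|V-\Pi V\|^2=\sum_I\frac1{2h}\iint_{I\times I}|V(\lambda)-V(\lambda')|^2\le\frac1h\int_0^h\|V(\cdot+u)-V\|^2du\le4F(h).
$$

On $[0,T]$, we also have $\|\dot y^*-V\|^2\le(1+2\omega)^2ad=o(d/\log^2N)$. Since $F(h)=\Lambda(L_1)/L_1^2$, the theorem follows. ∎

## B Proof of Theorem 2

We construct a curve whose velocity has about equal energy in every octave. We write this velocity as a difference of convex gradients near the curve, and then realize both gradients as denoisers.

Throughout, $N$ is large in terms of $\omega$ and $T$. Set

$$
M=N^2,\qquad k=1+\log M,\qquad\eta=\frac{\omega}{640\,k^{3/2}},\qquad\beta=\frac{32k}\omega .
$$

### B.1 The Curve

Identify $\mathbb C^M$ with $\mathbb R^{2M}$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $[0,\frac14]$ and $1$ on $[\frac12,1]$. For $\gamma\in[0,1]$ and $h\in\mathbb C^M$, define

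$$
P(\gamma)=\big(\eta\,\nu^{-3/2}e^{i\nu\gamma}\big)_{\nu=1}^M,\qquad H=\chi P,\qquad v=2\dot H-H/\gamma,\qquad Q(h)=\beta\sum_\nu\nu|h_\nu|^2 .
$$

The path $x^\circ(\tau)=H(\tau^2)/\tau$ starts at zero and has velocity $v(\tau^2)$. Since $\sum_{\nu\le M}1/\nu\le k$ and $\eta\to0$,

$$
|\dot P|,|\dot H|,|v|\le C\eta\sqrt k,\qquad|\ddot H|,|\dot v|\le M,\qquad|\ddot v|\le M^2,\qquad|\nabla Q(H)|\le2\beta\eta\sqrt k=\tfrac1{10}. \tag{6}
$$

**Lemma 2.** Let $\gamma,\tilde\gamma\in[0,1]$, $\Delta=|\tilde\gamma-\gamma|$ and $J=\int_\gamma^{\tilde\gamma}\langle v(s)-v(\gamma),\dot H(s)\rangle\,ds$. Then

$$
|J|\le\frac\omega2\,Q\big(H(\tilde\gamma)-H(\gamma)\big)+C\eta^2k\Delta^2 .
$$

*Proof.* We have $v=2\chi\dot P+(2\dot\chi-\chi/\gamma)P$. For $s$ between $\gamma$ and $\tilde\gamma$, it follows that

$$
v(s)-v(\gamma)=2\chi(\gamma)\big(\dot P(s)-\dot P(\gamma)\big)+O(\eta\sqrt k\,\Delta).
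$$

Summing over frequencies gives

$$
|\langle\dot P(s)-\dot P(\gamma),\dot P(s)\rangle|\le2\eta^2k\min(1,M\Delta),\qquad|\langle\dot P(s)-\dot P(\gamma),P(s)\rangle|\le\eta^2k\Delta .
$$

Put $\bar\chi=\max(\chi(\gamma),\chi(\tilde\gamma))$. Since $\dot H=\chi\dot P+\dot\chi P$,

$$
|J|\le4\eta^2k\bar\chi^2\Delta\min(1,M\Delta)+C\eta^2k\Delta^2 .
$$

For $a,b\ge0$, we have $|ae^{i\theta}-b|\ge\max(a,b)|\sin\theta|$. Keeping only the frequencies $\nu\le\min(M,1/\Delta)$, we obtain

$$
Q\big(H(\tilde\gamma)-H(\gamma)\big)\ge\beta\eta^2\bar\chi^2\sum_\nu\frac{\sin^2\nu\Delta}{\nu^2}\ge\frac\beta4\,\eta^2\bar\chi^2\Delta\min(1,M\Delta).
$$

The lemma follows because $\omega\beta/8=4k$. ∎

### B.2 Two Convex Potentials

For $p=(h,\gamma)$, write $\xi=h-H(\gamma)$. On the tube $\mathcal T=\{p:\gamma\in[0,1],\ |\xi|\le M^{-5}\}$, define

$$
G(p)=Q(h)+\frac{\gamma^2}k+M^3|\xi|^2,\qquad f(p)=\langle v(\gamma),\xi\rangle+\int_0^\gamma\langle v,\dot H\rangle ,
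$$

and set $\Phi_{\rm u}=G$ and $\Phi_{\rm c}=(\omega G+f)/(1+\omega)$. Since $\nabla f=(v,\langle\dot v,\xi\rangle)$,

$$
(1+\omega)\nabla_h\Phi_{\rm c}-\omega\nabla_h\Phi_{\rm u}=v(\gamma)\quad\text{throughout }\mathcal T. \tag{7}
$$

The right side does not depend on $h$, so errors will not be amplified inside the tube.

Write $B_\Phi(\tilde p,p)=\Phi(\tilde p)-\Phi(p)-\langle\nabla\Phi(p),\tilde p-p\rangle$. A tilde marks quantities evaluated at $\tilde p$, and we put $\zeta=|\tilde\xi-\xi|$.

**Lemma 3.** For $\Phi\in\{\Phi_{\rm c},\Phi_{\rm u}\}$ and $p,\tilde p\in\mathcal T$, we have $B_\Phi(\tilde p,p)\ge(\Delta^2+\zeta^2)/M$.

*Proof.* Direct expansion gives

$$
B_G=Q(\tilde H-H+\tilde\xi-\xi)+\frac{\Delta^2}k+M^3\zeta^2-2M^3\big\langle\xi,\tilde H-H-(\tilde\gamma-\gamma)\dot H\big\rangle,
$$

$$
B_f=J+\langle\tilde v-v,\tilde\xi-\xi\rangle+\big\langle\tilde v-v-(\tilde\gamma-\gamma)\dot v,\xi\big\rangle .
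$$

Use $Q(a+b)\ge\frac12Q(a)-\beta M|b|^2$, Eq. (6) and Lemma 2 to get

$$
B_G\ge\tfrac12Q(\tilde H-H)+\frac{\Delta^2}{2k}+\frac{M^3\zeta^2}2,
$$

$$
B_f\ge-\frac\omega2Q(\tilde H-H)-(C\eta^2k+M^{-3})\Delta^2-M\Delta\zeta .
$$

The $Q$ terms cancel in $\omega B_G+B_f$. The other negative terms are absorbed for large $M$, because $\eta^2k=O(k^{-2})$ and $M\Delta\zeta\le\frac\omega4M^3\zeta^2+\Delta^2/(\omega M)$. ∎

Put $\theta=\omega/(1+\omega)$. By Eq. (6), the following hold on $\mathcal T$ for large $M$:

$$
|\nabla_h\Phi_{\rm u}|\le\frac18,\qquad|\nabla_h\Phi_{\rm c}|\le\frac\theta8,\qquad|\partial_\gamma\Phi|\le\frac{\theta^2}{128},\qquad|\nabla_h\Phi(\tilde p)-\nabla_h\Phi(p)|\le3M^3(\Delta+\zeta). \tag{8}
$$

### B.3 Realization by Data

Let $n=T^2d$. Choose a $1/n$-net $\mathcal P\subset\mathcal T$ with $\log|\mathcal P|\le CM\log n$. For $j\in\{{\rm c},{\rm u}\}$, define $s_j(p)>0$ by

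$$
s_j(p)^2=A_j-|\nabla_h\Phi_j(p)|^2-2\partial_\gamma\Phi_j(p),\qquad A_{\rm c}=\theta^2/8,\quad A_{\rm u}=1/2 .
$$

By Eq. (8), these are well defined, $s_{\rm c}\le\theta/2$ and $s_{\rm u}\ge1/2$.

To sample $\mu_j$, draw $p\in\mathcal P$ with probability proportional to $\exp\big(n[\Phi_j(p)-\langle\nabla\Phi_j(p),p\rangle]\big)$. Then draw a uniform sign and output

$$
X=\sqrt d\,\big(\nabla_h\Phi_j(p),\ \pm s_j(p)\big)\in\mathbb C^M\times\mathbb R\subset\mathbb R^d .
$$

This satisfies $|X|^2=d(A_j-2\partial_\gamma\Phi_j)\le d$.

Put $\tau=\lambda/T$. Let $(x,u)\in\mathbb C^M\times\mathbb R$ be the corresponding coordinates of $y^*/\sqrt n$. Their derivatives in $\tau$ are the matching coordinates of $D^\omega/\sqrt d$. Consider seeds whose $2M+1$ active coordinates have norm at most $M$. This event has probability at least $1/2$.

**The last coordinate stays small.** We have

$$
\frac{du}{d\tau}=(1+\omega)\,\mathbb E_{\rm c}\big[s_{\rm c}\tanh(n\tau us_{\rm c})\big]-\omega\,\mathbb E_{\rm u}\big[s_{\rm u}\tanh(n\tau us_{\rm u})\big],
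$$

where the expectations are over the posteriors of $p$. Since $(1+\omega)s_{\rm c}\le\omega/2\le\omega s_{\rm u}$ and $s_{\rm c}\le1/2\le s_{\rm u}$, the magnitude $|u|$ never increases. Hence $|u|\le M/\sqrt n$.

**The other coordinates follow the curve.** Suppose that $q=(\tau x,\tau^2)\in\mathcal T$, and drop the index $j$. Up to an additive constant, the log-likelihood of an atom is $n[\langle\nabla\Phi(p),q\rangle\pm\tau us(p)]$. The posterior of $p$ is thus proportional to

$$
e^{-nB_\Phi(q,p)}\cosh(n\tau us(p)).
$$

For the net point nearest to $q$,

$$
B_\Phi(q,p)\le B_\Phi(q,p)+B_\Phi(p,q)=\langle\nabla\Phi(q)-\nabla\Phi(p),q-p\rangle\le1/n .
$$

So the logarithm of the normalizing sum is at least $-1$. It also equals the posterior entropy plus the mean log-weight, which is at most $\log|\mathcal P|-n\mathbb EB_\Phi+n|u|$. Therefore

$$
\mathbb EB_\Phi(q,p)\le\frac{1+\log|\mathcal P|}n+|u|\le\frac{2M}{\sqrt n}.
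$$

Lemma 3 and Eq. (8) now give $|\mathbb E\nabla_h\Phi(p)-\nabla_h\Phi(q)|\le6M^4n^{-1/4}$. By Eq. (7) and $d\ge M^{50}$,

$$
\Big|\frac{dx}{d\tau}-v(\tau^2)\Big|\le M^{-6}. \tag{9}
$$

Up to the first exit from $\mathcal T$, we have

$$
|\tau x-H(\tau^2)|\le|x-x^\circ|\le M/\sqrt n+M^{-6}<M^{-5}.
$$

Hence there is no exit, and Eq. (9) holds on all of $[0,1]$.

### B.4 Subspace Policies

For a vector-valued function $V$, let $\rho_K(V)$ be its least squared $L^2$ distance to a function with values in a $K$-dimensional subspace. The function $\sqrt{\rho_K}$ is 1-Lipschitz, and it does not increase under coordinate projections.

On $[\frac12,1]$, we have $v_\nu=\eta\nu^{-1/2}(2i-\frac1{\nu\gamma})e^{i\nu\gamma}$. For $b\le M/2$, let $v^{(b)}$ consist of the coordinates $b\le\nu<2b$. Then

$$
\int_{1/2}^1|v^{(b)}|^2d\gamma\ge\eta^2,\qquad\int_{1/2}^1\langle e,v^{(b)}\rangle^2d\gamma\le\frac{32\pi\eta^2}b\quad\text{for every unit vector }e .
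$$

The second bound follows from Parseval's identity on $[0,2\pi]$, applied to each of the two terms of $v_\nu$.

A subspace of dimension $17N$ therefore leaves error at least $\eta^2/2$ in each band with $b\ge CN$. There are at least $\log N$ such bands with $b$ a power of two, and they occupy disjoint coordinates. Using $d\tau\ge d\gamma/2$ and Eq. (9), for at least half of the seeds,

$$
\frac{\rho_{17N}(\dot y^*|_{[0,T]})}{Td}\ge\Big(\tfrac12\eta\sqrt{\log N}-M^{-6}\Big)^2\ge\frac{c\,\omega^2}{\log^2N}. \tag{10}
$$

This proves the theorem for the first class.

### B.5 Arbitrary Network-Free Families

Rotate both distributions by a uniformly random orthogonal matrix $U$. Let $V$ be the unrotated velocity on $[0,T]$ from an independent seed $z^\circ$. The rotated teacher has velocity $UV$ from the seed $z=Uz^\circ$, which is standard Gaussian and independent of $U$.

Condition on $(z^\circ,z)$. The policies in the family now produce fixed functions $m_i$, with $i\le2^{Nd}$. Project $V$ onto $(z^\circ)^\perp$, and let $\sum_j\sigma_je_jf_j(\lambda)$ be the singular value decomposition of the result, with $\sigma_1\ge\sigma_2\ge\dots>0$. The vectors $u_j=Ue_j$ form a uniformly random orthonormal frame in $z^\perp$. By Bessel's inequality, there are fixed vectors $w_{ij}$ such that

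$$
\|UV-m_i\|^2\ge\sum_j\sigma_j^2|u_j-w_{ij}|^2 .
$$

Split the indices into consecutive groups of $16N$. Given any other vectors of its group, $u_j$ is uniform on the unit sphere of a space of dimension $d'\ge d/2$. A cap $\{\langle u,e\rangle\ge t\}$ on this sphere has measure at most $e^{-d't^2/2}$ (Ball, 1997, Lemma 2.2). The event $|u_j-w_{ij}|\le\frac12$ lies in a cap with $t=\sqrt3/2$, so it has conditional probability at most $e^{-3d/16}$.

Fix a complete group. The probability that, for some $i$, this event occurs at $8N$ indices of the group is at most

$$
2^{Nd}\,2^{16N}e^{-3Nd/2}\le\tfrac12 .
$$

Otherwise, for every $i$, the group contributes at least $2N$ times its smallest $\sigma_j^2$. This is at least one eighth of the sum of $\sigma_j^2$ over the next group. Summing over groups gives

$$
\mathbb E\Big[\min_i\|UV-m_i\|^2\,\Big|\,z^\circ,z\Big]\ge\frac1{16}\sum_{j>16N}\sigma_j^2\ge\frac1{16}\rho_{17N}(V).
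$$

By Eq. (10), some fixed rotation gives the claimed bound.

Finally, replace $\mu_{\rm u}$ by $(1-\epsilon)\mu_{\rm u}+\epsilon\mu_{\rm c}$. As $\epsilon\to0$, the velocity converges uniformly on $[0,T]$ for every seed. By Fatou's lemma, both bounds persist for small $\epsilon>0$ with half the constant. ∎

## C Proof of Theorem 3

We show that the loss is affine in $\psi$, and then use its nonnegativity to bound its derivative.

### C.1 A Linear Representation

Let $\mathcal X=\partial_\lambda+\lambda^{-1}\partial_s$. This operator differentiates along the curves on which $a=\lambda e^{-s}$ is constant. Define

$$
\Psi_y(\lambda,s)=\frac1a\,\mathbb E_g\,\psi\big(a\,y(\lambda)+\sqrt{a(\lambda-a)}\,g,\ a\lambda\big).
$$

By Eq. (1), $\nabla_h\psi$ at this argument is the teacher's answer in Eq. (3). Differentiating the definition of $\psi$ gives

$$
\partial_\gamma\psi+\tfrac12\Delta_h\psi=-\tfrac12|\nabla_h\psi|^2 .
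$$

Hence $\mathcal X\Psi_y=\mathbb E_g[\langle D,\dot y\rangle-\frac12|D|^2]$ almost everywhere, that is,

$$
\ell_y=|\dot y|^2-2\mathcal X\Psi_y .
$$

Differentiation under the expectation is valid because the data are bounded.

Let $\chi$ be Lipschitz, compactly supported in $(0,\infty)\times[0,\infty)$, and zero at $s=0$. Put $w=\chi^2$. Since $\mathcal X$ is divergence-free, integration by parts gives

$$
A(y):=\iint w\,\ell_y=\iint\big(w|\dot y|^2+2(\mathcal Xw)\Psi_y\big). \tag{11}
$$

The derivative of $\Psi_y$ in direction $b$ is $\langle\bar D,b\rangle$. Taking $\chi=\zeta(\lambda)\varphi_\delta(s)$, with $\zeta=1$ near the support of $b$, proves the derivative formula.

### C.2 Bounding the Derivative

Let $f(\theta)=A(y+\theta b)$. With norms taken in $L^2(d\lambda\,ds)$, define

$$
\alpha=\|\chi\dot b\|,\qquad\beta=2\|(\mathcal X\chi)b\|,\qquad P=\iint\langle\dot y,\mathcal X(wb)\rangle .
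$$

By Eq. (11), $f'(\theta)/2=P+\theta q+r(\theta)$, where

$$
q=\iint\langle\dot b,\mathcal X(wb)\rangle,\qquad r(\theta)=\iint(\mathcal Xw)\,\langle\bar D_\theta-\dot y-\theta\dot b,\ b\rangle ,
$$

and $\bar D_\theta$ is $\bar D$ for the path $y+\theta b$. Put $Q=\alpha+\beta/2$. Cauchy–Schwarz and Jensen's inequality give $q\le Q^2$ and $|r(\theta)|\le\beta\sqrt{f(\theta)}$.

We claim that

$$
|P|\le\big(\alpha+\tfrac32\beta\big)\sqrt{A(y)}. \tag{12}
$$

If $Q=0$, then $P=0$. Otherwise, replace $b$ by $-b$ if necessary so that $P\le0$. Put $P_1=-P-\beta\sqrt{f(0)}$. We may assume $P_1>0$.

For $0\le\theta<P_1/Q^2$, the inequality $f(\theta)\le f(0)$ implies $f'(\theta)\le2(\theta Q^2-P_1)<0$. It therefore persists on this whole interval. Integration gives

$$
0\le f(P_1/Q^2)\le f(0)-P_1^2/Q^2 .
$$

Thus $P_1\le Q\sqrt{f(0)}$, which is Eq. (12).

It follows that $|f'(0)|\le2(\alpha+\frac52\beta)\sqrt{f(0)}$. The base path was arbitrary, so the same holds at every $\theta$. Consequently,

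$$
\sqrt{A(y+b)}\le\sqrt{A(y)}+\alpha+\tfrac52\beta .
$$

Take $\chi=\zeta_n\varphi_\delta$ with $\zeta_n(\lambda)=\min\big(1,(2-|\log\lambda|/n)_+\big)$. Since $\|\varphi_\delta\|=1$ and $\|\varphi_\delta'\|=\pi/\delta$, we have $\alpha\le\|\dot b\|$ and $\beta\le2(\pi/\delta+1/n)\|b/\lambda\|$. Monotone convergence as $n\to\infty$ completes the proof. ∎

## D Proof of Theorem 4

We compute the loss of the teacher's trajectory, interpolate that trajectory, and apply Theorem 3.

### D.1 The Teacher's Loss

Let $\mathsf m(\lambda)=\mathbb E|X-D(\lambda X+Z,\lambda)|^2$. This function is nonincreasing. The linear estimator $\lambda y/(1+\lambda^2)$ shows that $\mathsf m(\lambda)\le d/(1+\lambda^2)$.

A re-noised observation is conditionally independent of $X$ given the original observation. Since $y^*(\lambda)\sim p_\lambda$, orthogonality of conditional expectations gives

$$
\mathbb E\,\ell_{y^*}(\lambda,s)=\mathsf m(e^{-s/2}\lambda)-\mathsf m(\lambda). \tag{13}
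$$

The integral of this over $\lambda$ is $(e^{s/2}-1)\int\mathsf m$. Hence $\mathbb E\mathcal L_\delta(y^*)\le2\delta d$ for $\delta\le1$.

Also, $\frac d{d\lambda}(y^*/\lambda)=-(y^*-\lambda D)/\lambda^2$. We have $\mathbb E|y^*-\lambda D|^2\le d$, because $y-\lambda D$ is the posterior mean of $Z$. Thus $x^*=\lim y^*/\lambda$ exists almost surely and has law $\mu$. Minkowski's inequality gives $\mathbb E|x^*-\dot y^*(\lambda)|^2\le4d/\lambda^2$.

### D.2 Interpolation

Consider an interval $I=[p,pe^h]$. Let $b$ be the chord of $y^*$ minus $y^*$ on $I$, and zero elsewhere. Substituting $b=\sqrt\lambda\,g(\log\lambda)$ and applying Wirtinger's inequality to $g$ gives $\|b/\lambda\|\le(h/\pi)\|\dot b\|$.

Apply Eq. (12) with $\chi=\zeta\varphi_h$, where $\zeta=1$ on $I$. Then $\alpha=\|\dot b\|$ and $\beta\le2\|\dot b\|$. Since $\int(\varphi_h^2)'=0$ and $\int\dot b=0$, we have $P=\int\langle\dot y^*,\dot b\rangle=-\|\dot b\|^2$. Letting $\zeta$ decrease to the indicator of $I$ yields

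$$
\|\dot b\|^2\le16\int_I\int_0^h\varphi_h^2\,\ell_{y^*}\,ds\,d\lambda . \tag{14}
$$

Fix an integer $n\ge1$ and put $J=\lceil3\log n\rceil$. For $-J\le j<J$, divide $[e^j,e^{j+1}]$ into intervals of equal logarithmic length $h_j=1/\lceil ne^{-|j|/4}\rceil$. Let $\hat y$ interpolate $y^*$ linearly on these intervals and on $[0,e^{-J}]$. On $[e^J,\infty)$, continue it with slope $x^*$.

This policy has output $x^*$. It has at most $C_0n$ pieces for a universal $C_0$, and two pieces when $n=1$. Take $n=\max(1,\lfloor N/C_0\rfloor)$, and now write $b=\hat y-y^*$.

For $0<\theta\le1$, monotonicity of $\mathsf m$ gives

$$
\int_A^B[\mathsf m(\theta\lambda)-\mathsf m(\lambda)]\,d\lambda\le(\theta^{-1}-1)\int_{\theta A}^{\theta B}\mathsf m+\int_{\theta A}^A\mathsf m\le(1-\theta)B\,\mathsf m(\theta A).
$$

By Eqs. (13) and (14), block $j$ contributes at most $Cdh_je^{-|j|}$ to $\mathbb E\|\dot b\|^2$. It contributes at most $Cdh_j^3e^{-|j|}$ to $\mathbb E\|b/\lambda\|^2$.

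The first and last pieces contribute at most $de^{-J}$ and $4de^{-J}$ to $\mathbb E\|\dot b\|^2$. By Hardy's inequality, they contribute at most four times as much to $\mathbb E\|b/\lambda\|^2$. Since $h_j\le e^{|j|/4}/n$, summation gives

$$
\mathbb E\|\dot b\|^2\le Cd/N,\qquad\mathbb E\|b/\lambda\|^2\le Cd/N^3. \tag{15}
$$

Theorem 3 now gives $\mathbb E\mathcal L_\delta(\hat y)\le Cd\,(\delta+N^{-1}+\delta^{-2}N^{-3})$. This proves (a).

### D.3 The Original Loss

By (a) with $\delta=1/N$, there is a fixed $s$ with $\mathbb E\int\ell_{\hat y}(\lambda,s)\,d\lambda\le Cd/N$. Put $\theta=e^{-s/2}$ and

$$
\tilde y(\lambda)=\theta\,\hat y(\lambda/\theta)+\sqrt{1-\theta^2}\,g .
$$

This path has at most $N$ pieces, a standard Gaussian initial state, and output $x^*$. A change of variables gives $\mathbb E\mathcal L_0(\tilde y)=\theta\,\mathbb E\int\ell_{\hat y}(\lambda,s)\,d\lambda\le Cd/N$.

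It remains to make the path a function of its own initial state. Partition $\mathbb R^d$ into cubes of diameter $\epsilon$. The conditional Gaussian measure on each cube is nonatomic. Hence some measurable map pushes it to the law of $(z,g)$ conditioned on $\tilde y(0)$ lying in that cube.

Given a seed $z'$, use these maps to produce $(z,g)$ and then $\tilde y$. The law of $\tilde y$ is unchanged, and $|\tilde y(0)-z'|\le\epsilon$. Change the slope of the first piece so that the path starts at $z'$. On that fixed interval, $D$ is Lipschitz in $y$, so the change in $\sqrt{\mathcal L_0}$ tends to zero uniformly with $\epsilon$. A sufficiently small $\epsilon$ proves (b). ∎

## E Proof of Theorem 5

We turn the re-noised queries into a diffusion process and then average over noise schedules.

### E.1 One Schedule

Let $s:[0,T]\to(0,r]$ be smooth with $\dot s>0$. Independently of the student, let

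$$
d\Xi=-\tfrac12\dot s\,\Xi\,d\lambda+\sqrt{\dot s}\,dW,\qquad\Xi_0\sim\mathcal N(0,(1-e^{-s(0)})I).
$$

Then $\Xi_\lambda\sim\mathcal N(0,(1-e^{-s(\lambda)})I)$. The process $Y=e^{-s/2}y+\Xi$ starts from $\mathcal N(0,I)$, ends with law $R_{s(T)}q_T$, and solves

$$
dY=\big(-\tfrac12\dot s\,Y+e^{-s/2}\dot y\big)\,d\lambda+\sqrt{\dot s}\,dW. \tag{16}
$$

Define a reference diffusion by replacing $\dot y$ in Eq. (16) with $D(Y,e^{-s/2}\lambda)$. Its marginals are $R_{s(\lambda)}p_\lambda$. To see this, apply the construction above to the path $Z+\lambda X$, which produces these marginals. Itô's formula and conditioning on $Y_\lambda$ show that they solve the Fokker–Planck equation of the reference diffusion. That solution is unique because the drift is Lipschitz.

Given $y$ and $\Xi_0$, the two diffusions start at the same point, and their drifts differ by a bounded function. Girsanov's theorem, convexity of KL, and data processing give

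$$
\mathrm{KL}(R_rq_T\|R_rp_T)\le\frac12\int_0^T\frac{\mathbb E\,\ell_y(\lambda,s(\lambda))}{\dot s(\lambda)}\,d\lambda. \tag{17}
$$

Here we used $e^{-s}\le1$ and $R_r=R_{r-s(T)}R_{s(T)}$.

### E.2 Averaging over Schedules

Put $L=\log N$ and $\kappa=L/(3T)$. For $\theta\in[L/3,2L/3]$, take $s(\lambda)=e^{-\theta-\kappa(T-\lambda)}$. Then $\dot s=\kappa s$ and $1/N\le s\le r\le1/4$. Averaging Eq. (17) uniformly over $\theta$ gives

$$
\mathrm{KL}(R_rq_T\|R_rp_T)\le\frac3{2\kappa L}\int_0^T\!\!\int_{1/N}^{1/4}\mathbb E\,\ell_y(\lambda,s)\,\frac{ds}{s^2}\,d\lambda .
$$

For $1/N\le s\le1/4$, the weight of $\ell_y(\lambda,s)$ in $L\mathcal M_N$ is

$$
\int_{1/N}^1\frac{\varphi_\delta(s)^2}{\delta^2}\,d\delta\ge\int_{4s/3}^{4s}\frac{d\delta}{\delta^3}=\frac1{4s^2}.
$$

The divergence is therefore at most $(6/\kappa)\,\mathbb E\mathcal M_N=18T\,\mathbb E\mathcal M_N/\log N$. ∎

## F Proof of Proposition 1

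**(a)** Let $\mu$ be uniform on $\pm\sqrt d\,e_1$. Use $m=-\sqrt d\,z_1e_1$ on $[0,d^{-1/2}]$ and $m=0$ afterwards. After the first piece, $y_1=0$ and $D=0$. The output is always zero, and

$$
\mathbb E\mathcal L_0\le\sqrt d\;\mathbb E(1+|z_1|)^2\le4\sqrt d .
$$

The event $|y_1|\le T\sqrt d/4$ has probability $1-o(1)$ under $R_rq_T$, and at most $e^{-0.06T^2d}$ under $R_rp_T$. Data processing gives the lower bound on KL.

**(b)** Put $\lambda_0=T/10$ and $\kappa=\omega T^2/100$. Let $\mu_{\rm c}$ be the point mass at zero. Let $\mu_{\rm u}$ give $\pm\sqrt d\,e_1$ weights proportional to $e^{\mp\kappa d}$.

Write $x=y_1/\sqrt d$ and $u=x-\kappa/\lambda$. The first coordinate of the residual, divided by $\sqrt d$, is

$$
R=\dot x+\omega\tanh(\lambda ud).
$$

On each piece within $[\lambda_0,T]$, we have $\ddot u\le-2\kappa/T^3$. So the set where $|u|\le d^{-1/2}$ has measure $O(Nd^{-1/4})$, uniformly over policies. Multiplying $R$ by $\operatorname{sign}u$ and integrating gives

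$$
\int_{\lambda_0}^T|R|\ge\omega(T-\lambda_0)-|u(\lambda_0)|-\kappa/\lambda_0-o(1).
$$

Also,

$$
|u(\lambda_0)|\le d^{-1/4}+\omega\lambda_0+\kappa/\lambda_0+\int_0^{\lambda_0}|R| .
$$

Hence $\int_0^T|R|\ge0.6\,\omega T-o(1)$. Cauchy–Schwarz gives $\mathcal L_0\ge\omega^2Td/4$ for large $d$. ∎
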